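\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\pa}{\partial}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\f}{\varphi}

\title{Boundary null-controllability for the structurally damped plate equation, for every damping parameter, from a face with an oblique edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\bR^d$, $d\geq2$, be a bounded, Lipschitz, locally star-shaped domain, for instance a convex polytope, and suppose that two flat faces of $\Omega$ meet at an angle $\al\neq\pi$. We consider the hinged plate equation
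$$u_{tt}+\Delta^2u-\rho\Delta u_t=0$$
with a single Dirichlet control, supported in an open set $\Gamma\subset\pa\Omega$. We prove null controllability for every $\rho>0$ and every $T>0$ in two cases: $\Gamma$ meets one of the two faces and $\al\neq\pi/2,3\pi/2$; or $\Gamma$ meets both faces. The cost is at most $Ce^{C/T}$, except for finitely many angles, where our exponent has an extra factor $\log^2(2+1/T)$. In these cases, unlike for the beam, there are no uncontrollable values $\rho>2$ and no positive minimal times.

A convex polytope has a single face from which it can be controlled for all $\rho$ if and only if it is not a rectangular box.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\bR^d$ be a bounded, connected Lipschitz domain. We always assume that it is locally star-shaped in the sense of \cite{AEWZ}: each boundary point lies in a ball, centered in $\Omega$, whose intersection with $\Omega$ is star-shaped about the center. Convex domains and Lipschitz polyhedra have this property. Let $A=-\Delta$ be the Dirichlet Laplacian, and let $X^p$ be the domain of $A^{p/2}$.

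Given a nonempty, relatively open set $\Gamma\subset\pa\Omega$ and a constant $\rho>0$, we study the system
\begin{equation}\label{plate}
\begin{aligned}
&u_{tt}+\Delta^2u-\rho\Delta u_t=0&&\mbox{in }\Omega\times(0,T),\\
&u=f\,{\bf 1}_\Gamma,\quad \Delta u=0&&\mbox{on }\pa\Omega\times(0,T),\\
&u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1.
\end{aligned}
\end{equation}
It is null controllable in time $T$ if each $(u^0,u^1)\in X^2\times X^0$ can be brought to rest at time $T$ by some $f\in H^2_0(0,T;L^2(\Gamma))$.

The damping term goes back to Chen and Russell \cite{CR}. Write
$$\rho=a+a^{-1},\qquad a\in\bC.$$
An eigenfunction of $A$ with eigenvalue $\om$ evolves with the two exponents $-a\om$ and $-\om/a$. For $\rho>2$ both families of exponents are real, and they can collide.

Avdonin and Edward \cite{AE} described the consequences for the beam, $\Omega=(0,\pi)$, $\Gamma=\{\pi\}$. Their main theorem states null controllability in any time, with cost $Ce^{C/T}$, for $\rho\leq2$ and for almost every $\rho>2$. It also states that controllability fails for a dense set of $\rho>2$, and that for other values there is a positive minimal time. We extend the positive part of that theorem to plates in all dimensions $d\geq2$, controlled from a face next to a suitable edge. There it holds with no exceptional values of $\rho$.

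\subsection{Main Results}

We define solutions by lifting the boundary data, as in \cite{AE}. On a Lipschitz domain the operator
$$B\phi=(\dn A^{-1}\phi)|_\Gamma$$
is bounded from $L^2(\Omega)$ to $L^2(\Gamma)$, see \cite[Chapter 5]{N}. By Green's formula, $-B^*f$ is the harmonic extension of $f{\bf 1}_\Gamma$. The solution of (\ref{plate}) is $u=v-B^*f$, where
\begin{equation}\label{v}
v_{tt}+\rho Av_t+A^2v=B^*f'',\qquad v(0)=u^0,\quad v_t(0)=u^1.
\end{equation}
In particular, the hinged bi-Laplacian means $A^2$, also when $\Omega$ has re-entrant corners.

\begin{prop}\label{wp}
For $f\in H^2_0(0,T;L^2(\Gamma))$ and $(u^0,u^1)\in X^2\times X^0$, problem (\ref{v}) has a unique mild solution $v\in C([0,T];X^2)\cap C^1([0,T];X^0)$. Hence $u\in C^1([0,T];X^0)$.
\end{prop}

Call a boundary point flat if $\Omega$ coincides with a half-space near it. A \emph{face} is a connected component of the set of flat points. We say that $\Omega$ has an \emph{edge of angle} $\al\in(0,2\pi)\setminus\{\pi\}$ if, in suitable Cartesian coordinates
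$$x=(r\cos\vt,\ r\sin\vt,\ z),\qquad z\in\bR^{d-2},$$
it coincides with the wedge $\{r>0,\ 0<\vt<\al\}$ in some ball $\{|x|<R_0\}$. The faces of the edge are the two faces containing the sides $\vt=0$ and $\vt=\al$ in this ball. For $d=2$ an edge is a corner.

\begin{thm}\label{main}
Let $d\geq2$, and let $\Omega$ have an edge of angle $\al$. Assume one of the following.

A) $\Gamma$ meets one of the faces of the edge, and $\al\neq\pi/2,3\pi/2$.

B) $\Gamma$ meets both faces of the edge.

\noindent Then for every $\rho>0$, every $T>0$ and every $(u^0,u^1)\in X^2\times X^0$, there is $f\in H^2_0(0,T;L^2(\Gamma))$ such that $u(\cdot,T)=u_t(\cdot,T)=0$ and
\begin{equation}\label{cost}
\|f''\|_{L^2(\Gamma\times(0,T))}\leq Ce^{CQ(T)}\big(\|u^0\|_{X^2}+\|u^1\|_{X^0}\big),\qquad C=C(\Omega,\Gamma,\rho).
\end{equation}
Here $Q(T)=1/T$ if $\al\notin\frac\pi4\bZ$ in case A, or $\al\notin\frac\pi2\bZ$ in case B. For the remaining angles, $Q(T)=T^{-1}\log^2(2+1/T)$.
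\end{thm}

The set $\Gamma$ may be arbitrarily small, and it need not come close to the edge. No Diophantine condition is imposed on $\rho$ or $\al$.

The next theorem shows that right angles must be excluded in case A. It includes the beam: for $d=1$, take $\Omega'$ to be a point.

\begin{thm}\label{prism}
Let $\Omega=\Omega'\times(0,\pi)$, with $\Omega'\subset\bR^{d-1}$ a bounded convex domain, and let $\Gamma\subset\Omega'\times\{0,\pi\}$.

A) For a dense set of $\rho\in(2,\infty)$, system (\ref{plate}) is not null controllable in any time.

B) For all $\rho\in(2,\infty)$ outside a set of Hausdorff dimension zero, it is null controllable in every time, and (\ref{cost}) holds with $Q(T)=1/T$.
\end{thm}

Call $\Gamma$ \emph{universal} if (\ref{plate}) is null controllable for all $\rho>0$ and all $T>0$.

\begin{cor}\label{poly}
Let $\Omega$ be a convex polytope, $d\geq2$.

A) If $\Omega$ is a simplex, or has no right dihedral angle, then every nonempty open $\Gamma$ is universal.

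B) If $\Omega$ is not a rectangular box, it has a face all of whose nonempty open subsets are universal.

C) If $\Omega$ is a rectangular box, then $\Gamma$ is universal if and only if it meets two non-parallel faces.
\end{cor}

The role of the edge can be seen for $d=2$. Near a corner, the lowest angular mode of an eigenfunction with eigenvalue $\om$ is a multiple of
$$r^\ga\Big(1-\frac{\om r^2}{4(\ga+1)}+\cdots\Big)\sin\ga\vt,\qquad \ga\in\frac\pi\al\bZ.$$
If $\al\notin\frac\pi2\bZ$, no other mode contains the power $r^{\ga+2}$. The normal derivative on one side then determines $\om$, so two modes with the same temporal exponent cannot cancel on $\Gamma$. Most of the paper is devoted to a quantitative form of this fact for sums of many modes.

After a review of earlier work, Section \ref{s1} derives Theorem \ref{main} from an estimate for low frequencies. Section \ref{s2} reduces that estimate to a local one at the edge. Theorem \ref{prism} and the corollary are proved in Section \ref{s3}, and the local estimate in Section \ref{s4}.

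\subsection{Discussion}

The closest result in higher dimensions is in Avdonin and Edward \cite{AE2}. It treats (\ref{plate}) on product domains, with control on an open subset of one base, for $\rho<2$. Earlier results with other boundary controls, by Hansen \cite{H} and Miller \cite{M1}, also use a product structure and $\rho<2$. Further work on beams includes \cite{AE3}, on fractional damping, and \cite{ES}, on coupled beams with $\rho\leq2$. Interior control from an arbitrary open set is treated in \cite{M1}, see also \cite{AC}. Enlarging the domain turns interior controls into boundary controls, but these act through both boundary conditions.

For $\rho>2$, the equation factors into two heat equations with different diffusion coefficients and a common boundary control. In one dimension, the minimal time of such systems was found in \cite{ABGT}. In higher dimensions, boundary control of parabolic systems was studied on cylinders in \cite{BBGO}, and under the geometric control condition in \cite{AL}. Olive \cite{O} showed that, on a rectangle, approximate controllability of coupled heat equations depends on which sides carry the control. We know of no earlier geometry in which a single boundary control was shown to give null controllability of (\ref{plate}) for every $\rho>2$. This range is the point of Theorem \ref{main}. Theorem \ref{prism} is a complement, obtained by standard arguments in the spirit of \cite{AE} and \cite{BBGO}.

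We borrow several ideas. That a corner distinguishes two Helmholtz equations is known in scattering theory, see Bl\aa sten, P\"aiv\"arinta and Sylvester \cite{BPS} and, for an approach by power series, Elschner and Hu \cite{EH}. The change of variable in Lemma \ref{sep} is the Joukowski substitution, familiar from the Sommerfeld--Malyuzhinets theory of diffraction by a wedge. The use of an extra variable, and the passage from low frequencies to controllability, are due to Lebeau and Robbiano \cite{LR}. We use the telescoping form of Miller \cite{M2}. The new ingredients are Proposition \ref{edge} and Lemma \ref{sep}.

\section{Materials and Methods}

Let $\om_j,\f_j$ be the eigenvalues and orthonormal eigenfunctions of $A$. For $M\geq1$ let
$$E_M={\rm span}\{\f_j:\om_j\leq M^2\}.$$
Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line, and never depend on $M$ or $T$. For real $x>-1$, $x!$ denotes Euler's Gamma function at $x+1$. We use two known facts.

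\medskip
\noindent{\bf (S) Spectral inequality} \cite[Theorem 3]{AEWZ}. On a bounded, Lipschitz, locally star-shaped domain $\Omega$, for each nonempty open $O\subset\Omega$ there is $C$ such that
$$\|\phi\|_{L^2(\Omega)}\leq e^{CM}\|\phi\|_{L^2(O)},\qquad \phi\in E_M,\ M\geq1.$$

\noindent{\bf (P) Propagation of smallness.} Let $O\subset\bC^m$ be open and connected, let $O_1\subset O$ be compact, and let $O_0\subset O$ be a ball of $\bR^m$. There are $C,\theta$ such that every bounded holomorphic function $F$ on $O$ satisfies
$$\sup_{O_1}|F|\leq C\|F\|_{L^2(O_0)}^\theta\,\sup_O|F|^{1-\theta}.$$
This follows from \cite[Theorem 4]{AEWZ}, the two-constants theorem and a chain of polydiscs. By duality it also holds for functions with values in a Hilbert space.

\subsection{Well-posedness and null controllability}\label{s1}

{\bf Proof of Proposition \ref{wp}.}
The matrix $J=\left(\begin{smallmatrix}0&1\\-1&-\rho\end{smallmatrix}\right)$ is dissipative, and its eigenvalues have negative real parts. So
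\begin{equation}\label{decay}
\|e^{t\om_jJ}\|\leq\min(1,Ce^{-c\om_jt}),\qquad t\geq0.
\end{equation}
Thus $S(t)=e^{tAJ}$, defined mode by mode, is an exponentially stable contraction semigroup on $X^0\times X^0$. For $V=(Av,v_t)$, equation (\ref{v}) reads
\begin{equation}\label{V}
V'=AJV+(0,B^*f''),
\end{equation}
and Duhamel's formula applies. $\Box$

\medskip
A \emph{free solution} is a solution of $w_{tt}+\rho Aw_t+A^2w=0$ with values in some $E_M$. The pair $(w,A^{-1}w_t)$ evolves by $S(t)$, so
$$N_w(t)=\big(\|w(t)\|^2+\|A^{-1}w_t(t)\|^2\big)^{1/2}$$
is nonincreasing. In the setting of Theorem \ref{main}, put
$$h=2\al\ \mbox{ in case A},\qquad h=\al\ \mbox{ in case B}.$$
In both cases $h\notin\pi\bZ$. Let $\ell(M)=1$ if $h\notin\frac\pi2\bZ$, and $\ell(M)=\log(2+M)$ otherwise. Then $Q(T)=\ell(1/T)^2/T$.

\begin{prop}\label{low}
Under the assumptions of Theorem \ref{main}, every free solution with values in $E_M$ satisfies
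\begin{equation}\label{lowe}
N_w(0)\leq e^{CM\ell(M)}\|\dn w\|_{L^2(\Gamma\times(0,1/M))}.
\end{equation}
\end{prop}

This is proved in Section \ref{s2}.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Controls can be extended by zero, so we assume $T\leq1$. Applying (\ref{lowe}) to $A^{-1}w$, we may replace $\dn w$ there by $Bw$.

Let $w$ be any free solution and let $0<\tau\leq1$. Put $M=\lambda\ell(1/\tau)/\tau$, with $\lambda\geq2$ to be chosen. Then
$$1/M\leq\tau/2,\qquad M^2\tau=\lambda^2Q(\tau),\qquad M\ell(M)\leq C\lambda\log(2+\lambda)\,Q(\tau).$$
Apply (\ref{lowe}), starting at time $\tau/2$, to the projection of $w$ on $E_M$. Estimate the other modes by (\ref{decay}). Since $B$ is bounded, we get
$$e^{-bQ(\tau)}N_w(\tau)\leq\|Bw\|_{L^2(\Gamma\times(0,\tau))}+Ce^{-c\lambda^2Q(\tau)}N_w(0),\qquad b=C\lambda\log(2+\lambda).$$
We have $Q(\tau)\geq1$ and $Q(\tau/2)\leq8Q(\tau)$. Hence, for a large fixed $\lambda$,
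$$e^{-2bQ(\tau)}N_w(\tau)^2-e^{-2bQ(\tau/2)}N_w(0)^2\leq2\|Bw\|^2_{L^2(\Gamma\times(0,\tau))}.$$
Use this on the intervals $(2^{-j}T,2^{1-j}T)$, $j\geq1$, and sum. The left sides telescope, which gives
\begin{equation}\label{obs}
N_w(T)\leq e^{CQ(T)}\|Bw\|_{L^2(\Gamma\times(0,T))}.
\end{equation}

The trajectories of $S(t)^*$ with finitely many modes are the pairs $(A^{-1}w_t+\rho w,\,w)$, with $w$ a free solution. By density, (\ref{obs}) is therefore the observability inequality dual to (\ref{V}). So, with $\tau=T/3$, any state $V_*$ is driven to zero in time $\tau$ by an input $k\in L^2(\Gamma\times(0,\tau))$, used in place of $f''$, with $\|k\|\leq e^{CQ(T)}\|V_*\|$.

It remains to obtain a control in $H^2_0$. Choose
$$V_*=(I-S(\tau))^{-2}S(2\tau)V(0).$$
By (\ref{decay}) and the Neumann series, $\|V_*\|\leq C\tau^{-2}\|V(0)\|$. Extend $k$ by zero, and define $f$ by
$$f''(t)=k(t)-2k(t-\tau)+k(t-2\tau),\qquad f(0)=f'(0)=0.$$
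Then $\int_0^Tf''dt=\int_0^Ttf''dt=0$, so $f\in H^2_0(0,T;L^2(\Gamma))$. By Duhamel's formula,
$$V(T)=S(3\tau)V(0)-(I-S(\tau))^2S(\tau)V_*=0.$$
The bounds on $k$ and $V_*$ give (\ref{cost}). $\Box$

\subsection{The estimate for low frequencies}\label{s2}

We add a variable $s$, write $\eta=(z,s)$, and consider series
\begin{equation}\label{ser}
W=\sum_{\ga,l,\beta}a_{\ga,l,\beta}\,r^{\ga+2l}\eta^\beta\sin\ga\vt .
\end{equation}
Here $\ga$ runs over the positive multiples of $\pi/\al$, $l\geq0$ is an integer, and $\beta$ is a multi-index. Note that $\ga>1/2$. The \emph{degree} of a term is $\ga+2l+|\beta|$, and we set
$$[W]_R=\sum|a_{\ga,l,\beta}|R^{\ga+2l+|\beta|}.$$

\begin{lem}\label{expn}
There is $R_1>0$ such that every $\phi\in E_M$ is given, on the part of the wedge where $r<R_1$ and all $|z_j|<R_1$, by a series (\ref{ser}) independent of $s$, with $[\phi]_{R_1}\leq e^{CM}\|\phi\|$.
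\end{lem}

\noindent{\bf Proof.}
For $\phi=\sum c_j\f_j$, the function
\begin{equation}\label{U}
U(x,y)=\sum c_j\cosh(\sqrt{\om_j}\,y)\f_j(x)
\end{equation}
is harmonic in $\Omega\times\bR$ and vanishes on the boundary. On each bounded range of $y$ it is in $H^1$, with $L^2$ norm at most $e^{CM}\|\phi\|$. Write $X=(x,y)$. Let $\mathcal K\subset\bR^{d+1}$ be the cone $\{r>0,\ 0<\vt<\al\}$, and let $\Sigma=\mathcal K\cap\{|X|=1\}$.

Let $P(r,z,y)$ be a polynomial which is even in $r$, and put $\Psi=r^\ga\sin(\ga\vt)P$. Then $\Delta_X\Psi=r^\ga\sin(\ga\vt)L_\ga P$, where
$$L_\ga=\pa_r^2+(2\ga+1)r^{-1}\pa_r+\Delta_{z,y}.$$
If $P$ is homogeneous of degree $m$ and $L_\ga P=0$, then
$$L_\ga(|X|^{2j}P)=2j(2j+2m+2\ga+d-1)|X|^{2j-2}P.$$
By induction on the degree, every polynomial even in $r$ is a sum of such products $|X|^{2j}P$. By the Weierstrass theorem and the completeness of the sines, the harmonic homogeneous functions $\Psi$ therefore span a dense subspace of $L^2(\Sigma)$.

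These functions vanish on $\pa\Sigma$ and have gradient $O(r^{\ga-1})$. So they lie in $H^1_0(\Sigma)$ and are Dirichlet eigenfunctions of $\Sigma$. We choose an orthonormal basis among them. It has at most $(m+1)^d$ elements for each pair $(\ga,m)$.

Now separate variables in $\mathcal K\cap\{|X|<R_0\}$. Since $U\in H^1$, the singular radial solutions do not occur, and $U=\sum u_\Psi\Psi$ in $L^2$. By orthogonality,
$$|u_\Psi|\leq C^{\ga+m}e^{CM}\|\phi\|.$$
Fix a closed cube in the variables $(r,z,y)$, contained in $\{r>0,\ |X|<1\}$. The normalization of $\Psi$ bounds the $L^2$ norm of $P$ on this cube by $C^\ga$. Expanding $P$ in Legendre polynomials, we see that the sum of the moduli of its coefficients is at most $C^{\ga+m}$. For small $R_1$, the expansion of $U$ in monomials thus converges absolutely, with the required bound. Set $y=0$. $\Box$

\medskip
The series we need will solve
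\begin{equation}\label{W}
\Delta^2W-\rho\,\pa_s^2\Delta W+\pa_s^4W=0,
\end{equation}
where $\Delta$ acts in $x$. We regard the trace
\begin{equation}\label{g}
g(r,\eta)=\pa_\vt W|_{\vt=0}=\sum\ga\,a_{\ga,l,\beta}\,r^{\ga+2l}\eta^\beta
\end{equation}
as a function of $\eta\in\bC^{d-1}$ and of $r$ on the Riemann surface of the logarithm. With $\Theta=3h+1+2\pi$, put
$$\ep_K(W)=\sup\big\{|g(r,\eta)|:\ K^{-2}\leq|r|\leq K^{-1},\ |\arg r|\leq\Theta,\ \max_j|\eta_j|\leq1/2\big\}.$$

\begin{prop}\label{edge}
Let $h>0$, $h\notin\pi\bZ$. There is $K_0=K_0(d,\al,h,\rho)\geq4$ with the following property. Let $W$ be a series (\ref{ser}) solving (\ref{W}), with $[W]_1\leq1$. Assume that $e^{ih\ga}$ has the same value for all $\ga$ occurring in $W$. For an integer $n\geq1$, let $K=K_0$ if $h\notin\frac\pi2\bZ$, and $K=K_0\sqrt n$ otherwise. Then
$$[W]_{1/2}\leq K^n\ep_K(W)+2^{1-n/4}.$$
\end{prop}

The proof, given in Section \ref{s4}, uses nothing from the rest of the paper.

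\medskip
\noindent{\bf Proof of Proposition \ref{low}.}
Normalize $N_w(0)=1$, and let $\ep=\|\dn w\|_{L^2(\Gamma\times(0,1/M))}$. We may assume $\ep\leq1$. Since $\|J\|\leq1+\rho$,
\begin{equation}\label{der}
\|\pa_t^jw(0)\|\leq\big((1+\rho)M^2\big)^j.
\end{equation}
Define
$$W(x,s)=\sum_{j\geq0}\frac{s^{2j}}{(2j)!}\,\pa_t^jw(x,0).$$
This function solves (\ref{W}). By Lemma \ref{expn} and (\ref{der}), it has an expansion (\ref{ser}) with $[W]_{R_1}\leq e^{C_0M}$. Hence
$$\widetilde W(x,s)=e^{-C_0M}W(R_1x,R_1s)$$
solves (\ref{W}), and $[\widetilde W]_1\leq1$. We transfer the smallness of $\dn w$ to the trace of $\widetilde W$ in three steps.

\emph{In time.} The $L^2(\Gamma)$-valued entire function $t\mapsto\dn w(t/M)$ is bounded by $e^{CM}$ for $|t|<3$. By (P) and Cauchy's inequalities,
\begin{equation}\label{jet}
\|\pa_t^j\dn w(0)\|_{L^2(\Gamma)}\leq j!\,M^je^{CM}\ep^\theta,\qquad j\geq0.
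\end{equation}
Since $j!/(2j)!\leq1/j!$, we get $\|\dn W(\cdot,s)\|_{L^2(\Gamma)}\leq e^{CM}\ep^\theta$ for $|s|\leq1$.

\emph{Along the face.} We may assume that $\Gamma$ meets the face containing the side $\vt=0$. Near each point of this face, the function (\ref{U}) extends harmonically by odd reflection. So for $\phi\in E_M$, the trace $\dn\phi$ extends holomorphically to a complex neighborhood of any compact subset of the face. The neighborhood does not depend on $M$, and the extension is bounded by $e^{CM}\|\phi\|$. By (\ref{der}), $\dn W$ extends in the same way, jointly with $|s|<2$, with bound $e^{CM}$.

The face is connected. Thus (P) gives $|\dn W|\leq e^{CM}\ep^\theta$ on any fixed compact subset of the face, for $|s|\leq1$.

\emph{Around the edge.} The trace $g$ of $\widetilde W$ is holomorphic in $(\log r,\eta)$ on the connected set $|r|<3/4$, $\max|\eta_j|<3/4$, and is bounded there by an absolute constant. On the face we have $\pa_\vt=-r\dn$, so the previous step bounds $g$ on a real ball. By (P), $|g|\leq e^{CM}\ep^\theta$ on every fixed compact subset. It follows that
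\begin{equation}\label{small}
\ep_K(\widetilde W)\leq e^{CM}\ep^\theta
\end{equation}
for the value of $K$ in Proposition \ref{edge}, with $C,\theta$ independent of $n$. This is immediate when $K=K_0$. In the other case $\al/\pi$ is rational, so $g$ is a power series in $r^{1/m}$ for some integer $m$. The maximum principle then bounds $\ep_K$, for all $K\geq2$, by the maximum of $|g|$ on the fixed compact set $|r|=1/2$, $|\arg r|\leq\pi m$, $\max|\eta_j|\leq1/2$.

\emph{Conclusion.} In case A we have $e^{ih\ga}=1$ for all $\ga$, and Proposition \ref{edge} applies to $\widetilde W$. In case B, split $\widetilde W=W^++W^-$ according to the sign $e^{ih\ga}=\cos\al\ga=\pm1$. Both parts solve (\ref{W}). The three steps above also apply to $g^\al=\pa_\vt\widetilde W|_{\vt=\al}$. The traces (\ref{g}) of $W^\pm$ are $(g\pm g^\al)/2$, so (\ref{small}) holds for each part, and we apply the proposition to each. In either case,
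$$[W]_{R_1/2}\leq e^{CM}\big(K^n\ep^\theta+2^{-n/4}\big).$$

The functions $w(0)$ and $w_t(0)/2$ are the coefficients of $s^0$ and $s^2$ in $W$. They are therefore bounded by $C[W]_{R_1/2}$ on a fixed open subset of $\Omega$. By (S),
$$1=N_w(0)\leq e^{C_1M}\big(K^n\ep^\theta+2^{-n/4}\big).$$
Choose the least $n$ with $e^{C_1M}2^{-n/4}\leq1/2$. Then $n\leq CM$ and $K^n\leq e^{CM\ell(M)}$. Hence $\ep\geq e^{-CM\ell(M)}$. $\Box$

\subsection{Prisms and convex polytopes}\label{s3}

{\bf Proof of Theorem \ref{prism}.}
Let $\mu_j,e_j$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $\Omega'$. For $d=1$ there is only $\mu_1=0$, $e_1=1$.

For part A, take even integers $0<m<m'$, and define $a>1$ by $a^2=(\mu_1+m'^2)/(\mu_1+m^2)$. The resulting numbers $\rho=a+1/a$ are dense in $(2,\infty)$. The function
\begin{equation}\label{bad}
w=e^{-a(\mu_1+m^2)t}\,e_1(x')\Big(\frac{\sin mx_d}{m}-\frac{\sin m'x_d}{m'}\Big)
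\end{equation}
is a free solution with $\dn w=0$ on both bases. So $Aw$ is the second component of a trajectory $S(t)^*\Xi$ which never vanishes, and $BAw=0$. By (\ref{V}),
$$\langle V(T),\Xi\rangle=\langle V(0),S(T)^*\Xi\rangle$$
for every control. The state $V(0)=S(T)^*\Xi$ therefore cannot be driven to zero.

For part B, let $M\geq1$ be an integer. Consider the numbers $a^2>1$ such that
$$|a^2(\mu_j+m^2)-(\mu_j+m'^2)|<e^{-M}\quad\mbox{for some }\mu_j\leq M^2,\ 1\leq m,m'\leq M.$$
They are covered by $O(M^{d+1})$ intervals of length $2e^{-M}$. Those which occur for infinitely many $M$ thus form a set of Hausdorff dimension zero, and so do the corresponding $\rho$. Fix $a$ outside this set. Then none of the differences above vanishes, and for some $C$ they are at least $e^{-CM}$ for every $M$.

It suffices to prove (\ref{lowe}) with $\ell=1$ for integer $M$, since the proof of Theorem \ref{main} used nothing else. Normalize $w$ and define $\ep$ as before. On a base that meets $\Gamma$ we have $\dn w=\sum_jF_j(t)e_j$, where
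$$F_j(t)=\sum_\lambda c_{j,\lambda}e^{-\lambda t},\qquad \lambda\in\{a^{\pm1}(\mu_j+m^2):1\leq m\leq M\}.$$
Estimate (\ref{jet}) did not use the edge. Together with (S) in $\Omega'$, it gives
$$|F_j^{(k)}(0)|\leq(2M^2)^ke^{CM}\ep^\theta,\qquad k\leq2M.$$
Applying $\prod_{\lambda'\neq\lambda}(\pa_t+\lambda')$ to $F_j$ at $t=0$, we obtain
$$|c_{j,\lambda}|\prod_{\lambda'\neq\lambda}|\lambda-\lambda'|\leq M^{4M}e^{CM}\ep^\theta.$$

Any $k$ distinct positive squares have diameter at least $k^2-1$. So for real $y$ and $k\geq2$, the $k$-th smallest of the numbers $|y-m^2|$ is at least $k^2/4$. Use this for each of the two families of exponents, and use the lower bound $e^{-CM}$ for the nearest exponent of the other family. The product is then at least $(M!)^4e^{-CM}$. Hence $|c_{j,\lambda}|\leq e^{CM}\ep^\theta$, and
$$1=N_w(0)\leq C\sum|c_{j,\lambda}|\leq e^{CM}\ep^\theta.\qquad\Box$$

\noindent{\bf Remark.} The angle $3\pi/2$ must also be excluded in case A of Theorem \ref{main}. On an L-shaped union of three squares of side $\pi$, the function (\ref{bad}), with $e_1=\sin x_1$, has zero normal derivative on all horizontal sides. Nor can the edge simply be dropped from the hypotheses. On a ball, the same construction with two radial eigenfunctions gives a dense set of uncontrollable $\rho>2$, even for $\Gamma=\pa\Omega$.

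\medskip
\noindent{\bf Proof of Corollary \ref{poly}.}
Every $\Gamma$ meets some face. In a simplex all faces are adjacent, and by boundedness no face is perpendicular to all the others. So part A follows from case A of Theorem \ref{main}. Part C follows from case B and, after scaling, from part A of Theorem \ref{prism}.

For part B we check that a convex polytope with only right dihedral angles is a box. Let ${\bf n}_F$ be the outer normal of a face $F$. Within its hyperplane, $F$ is cut out by the adjacent faces, and these are parallel to ${\bf n}_F$. So $\overline\Omega$ projects orthogonally into $\overline F$. Projecting a point of another face $F'$ shows that ${\bf n}_F\cdot{\bf n}_{F'}\leq0$.

Suppose that ${\bf n}_F$ and ${\bf n}_{F'}$ are not parallel. Then ${\bf n}_F$ has a nonzero component $\bf t$ tangent to $F'$. Since $F'$ is bounded, some face $F''$ adjacent to $F'$ satisfies
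$$0<{\bf t}\cdot{\bf n}_{F''}={\bf n}_F\cdot{\bf n}_{F''}.$$
This forces $F''=F$, so $F$ is perpendicular to $F'$. Any two faces are thus parallel or perpendicular, and $\Omega$ is a box. $\Box$

\subsection{The estimate at the edge}\label{s4}

We first prove a lemma which recovers the coefficients of $W$ from the Laplace transform of its trace. Let
$$\mathcal R=\{\xi\in\bC:\ |\Re\xi|\leq1,\ |\Im\xi|\leq3h+1\}.$$

\begin{lem}\label{sep}
Let $h>0$, $h\notin\pi\bZ$. There are $\kappa,C>0$, depending only on $h$, with the following property. Let $n\geq1$, and let $\mathcal S\subset[1/2,n]$ be a set on which $e^{ih\ga}$ is constant. Let $Y_1,Y_2$ be commuting operators on a finite-dimensional complex normed space $\mathcal P$. Assume that their norms are at most $\kappa$ if $h\notin\frac\pi2\bZ$, and at most $\kappa/n$ otherwise. Suppose that $b_{\ga,l}\in\mathcal P$ satisfy
\begin{equation}\label{rec}
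b_{\ga,l+2}=(Y_1+Y_2)b_{\ga,l+1}-Y_1Y_2b_{\ga,l},\qquad\ga\in\mathcal S,\ l\geq0,
\end{equation}
and put
\begin{equation}\label{G}
G(\xi)=\sum_{\ga\in\mathcal S}\sum_{l\geq0}\frac{\ga\,(\ga+2l-1)!}{l!\,(\ga+l)!}\,e^{-(\ga+2l)\xi}\,b_{\ga,l}.
\end{equation}
Then $\|b_{\ga,l}\|\leq C\sup_{\mathcal R}\|G\|$ for all $\ga$ and $l$.
\end{lem}

\noindent{\bf Proof.}
Write $\mathcal G=\sup_{\mathcal R}\|G\|$. The set $\mathcal S$ is finite. We use the classical expansion of the powers of the Catalan generating function,
\begin{equation}\label{cat}
\mathsf C(y)^\ga=\sum_{l\geq0}\frac{\ga\,(\ga+2l-1)!}{l!\,(\ga+l)!}\,y^l,\qquad\mathsf C(y)=\frac2{1+\sqrt{1-4y}},\quad|y|<\frac14.
\end{equation}
For small $\kappa$, it shows that (\ref{G}) converges uniformly near $\mathcal R$, and depends continuously on $Y_2$ when $b_{\ga,0},b_{\ga,1}$ are fixed. We may add to $Y_2$ a small multiple of the identity and pass to the limit. So we assume that $Y=Y_2-Y_1$ is invertible. No estimate below involves $Y^{-1}$.

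\emph{Step 1: a functional equation.} By (\ref{rec}), there are vectors $c_{\ga,1},c_{\ga,2}$ with $b_{\ga,l}=Y_1^lc_{\ga,1}+Y_2^lc_{\ga,2}$. Put
$$H_m(\xi)=\sum_{\ga\in\mathcal S}e^{-\ga\xi}c_{\ga,m},\qquad m=1,2.$$
Then $H_m(\xi+ih)=\zeta H_m(\xi)$, where $\zeta$ is the common value of $e^{-ih\ga}$.

We will evaluate such functions at operators. For a holomorphic $\mathcal P$-valued function $F$ and an operator $N$, define $F(\xi+N)=\sum_kN^kF^{(k)}(\xi)/k!$. If $\|N\|<t$, Cauchy's inequalities give
\begin{equation}\label{cau}
\|F(\xi+N)\|\leq(1-\|N\|/t)^{-1}\max_{|\xi'-\xi|\leq t}\|F(\xi')\|.
\end{equation}
Every operator argument below is a power series in $Y_1,Y_2$. It comes from a scalar function which is holomorphic and bounded on a bidisc, with radius and bound depending only on $h$. Such an operator differs from its constant term by $O(\kappa)$. Since $Y_1$ and $Y_2$ commute, identities between the scalar functions, including compositions, remain valid for the operators when $\kappa$ is small.

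For small $y$, the maps
$$\chi_y(\xi)=\xi-\log\mathsf C(ye^{-2\xi}),\qquad\psi_y(\xi)=\xi+\log(1+ye^{-2\xi})$$
are inverse to each other, because $\mathsf C(x/(1+x)^2)=1+x$. By (\ref{cat}),
$$G=H_1\circ\chi_{Y_1}+H_2\circ\chi_{Y_2}.$$
For $j=0,1,2$, let $\phi_j(\xi)=\chi_{Y_1}(\psi_{Y_2}(\xi+ijh))-ijh$. Then
\begin{equation}\label{fe}
\zeta^{-j}G\big(\psi_{Y_2}(\xi+ijh)\big)=H_1(\phi_j(\xi))+H_2(\xi).
\end{equation}
The scalar function defining $\phi_j(\xi)-\xi$ vanishes for $y_1=y_2$, so it is divisible by $y_2-y_1$. Computing its linear part, we find
\begin{equation}\label{phi}
\phi_j(\xi)=\xi+Y\big(q^je^{-2\xi}+O(\kappa)\big),\qquad q=e^{-2ih}\neq1.
\end{equation}
The inverse $\phi_j^{-1}$ is obtained by exchanging $Y_1$ and $Y_2$.

Fix $\xi_0\in i[0,h]$, and define the entire function
$$\Phi(\sigma)=H_1(\xi_0+\sigma e^{-2\xi_0}Y)-H_1(\xi_0).$$
It satisfies $\Phi(0)=0$ and $\|\Phi'(0)\|=\|YH_1'(\xi_0)\|$. Let $R\geq3$ be a constant depending only on $h$, and let $|\sigma|\leq R$. Evaluate (\ref{fe}), for two indices $j$ and $k$, at the same argument
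$$\xi=\phi_j^{-1}(\xi_0+\sigma e^{-2\xi_0}Y).$$
By (\ref{cau}) with $t=1$, each left side has norm at most $2\mathcal G$. Subtracting eliminates $H_2$, and (\ref{phi}) gives
\begin{equation}\label{per}
\|\Phi(\sigma)-\Phi(\sigma+q^k-q^j+N)\|\leq4\mathcal G,\qquad\|N\|\leq C\kappa,
\end{equation}
where $N$ depends on $\sigma,\xi_0,j,k$. Thus $\Phi$ has the approximate periods $q^k-q^j$.

\emph{Step 2: the bound for $\Phi$.} We claim that
\begin{equation}\label{Phi}
\|\Phi(\sigma)\|\leq C\mathcal G\qquad\mbox{for }|\sigma|\leq3,\ \xi_0\in i[0,h].
\end{equation}

Suppose first that $h\notin\frac\pi2\bZ$. Then $q$ is not real, so $q-1$ and $q^2-q$ are linearly independent over $\bR$. We can therefore choose $R\geq3$ and $c>0$, depending only on $h$, so that for each $\sigma$ with $|\sigma|=R$ there are $j,k$ with
$$|\sigma+q^k-q^j|\leq R-2c.$$
Let $m_0=\max_{|\sigma|=R}\|\Phi(\sigma)\|$. By the Schwarz lemma, $\|\Phi\|\leq(1-c/R)m_0$ on the disc of radius $R-c$. Now (\ref{per}) and (\ref{cau}), with $t=c$, yield
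$$m_0\leq4\mathcal G+\frac{1-c/R}{1-C\kappa/c}\,m_0.$$
For small $\kappa$ this proves (\ref{Phi}).

In the remaining case $q=-1$ and $n\|Y\|\leq2\kappa$. Take $R=3$, and let $m_1$ be the supremum of $\|YH_1'\|$ on the imaginary axis. By periodicity it is attained on $i[0,h]$. Bernstein's inequality gives $\|YH_1^{(k)}\|\leq n^{k-1}m_1$ on that axis. So the Taylor series of $\Phi$ shows that
\begin{equation}\label{lin}
\|\Phi(\sigma)-\sigma\Phi'(0)\|\leq C\kappa m_1,\qquad|\sigma|\leq3.
\end{equation}
Choose $\xi_0$ with $\|\Phi'(0)\|=m_1$. By (\ref{per}) with $\sigma=0$, $k=0$, $j=1$, we have $\|\Phi(2+N)\|\leq4\mathcal G$. With (\ref{lin}) and (\ref{cau}), this gives
$$2m_1\leq4\mathcal G+C\kappa m_1.$$
Hence $m_1\leq4\mathcal G$ for small $\kappa$. Now (\ref{lin}) implies (\ref{Phi}) for every $\xi_0$.

\emph{Step 3: the coefficients.} By (\ref{fe}) and (\ref{phi}) with $j=0$,
$$H_1(\xi_0)+H_2(\xi_0)=G(\psi_{Y_2}(\xi_0))-\Phi(1+N),\qquad\|N\|\leq C\kappa.$$
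So (\ref{Phi}) bounds both $H_1+H_2$ and $YH_1'$ by $C\mathcal G$ on $i[0,h]$. The functions $e^{-\ga\xi}$, $\ga\in\mathcal S$, are orthogonal on this segment. Hence
$$\|b_{\ga,0}\|\leq C\mathcal G,\qquad\ga\|Yc_{\ga,1}\|\leq C\mathcal G.$$
This also bounds $b_{\ga,1}=Y_2b_{\ga,0}-Yc_{\ga,1}$. The bound for all $l$ follows from (\ref{rec}), since we may assume $2\kappa+\kappa^2\leq1$. $\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{edge}.}
In this proof, $C$ does not depend on $n$, $K$ or $W$. Put $\delta=\ep_K(W)+K^{-n}$.

\emph{Step 1: truncation.} Let $\Delta_2$ be the Laplacian in the $(r,\vt)$ plane. Equation (\ref{W}) factors as
$$(\Delta_2-Z_1)(\Delta_2-Z_2)W=0,\qquad Z_1=a\pa_s^2-\Delta_z,\quad Z_2=a^{-1}\pa_s^2-\Delta_z.$$
This operator lowers all degrees by exactly four. So the sum $W_n$ of the terms of degree at most $n$ solves the same equation. Let $g_n$ be its trace (\ref{g}).

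For power series in $\eta$ we use the norm
$$\Big\|\sum p_\beta\eta^\beta\Big\|=\sum|p_\beta|K^{-|\beta|}.$$
Let $\mathcal P$ be the space of polynomials in $\eta$ of degree at most $n$. On $\mathcal P$, each $\pa_{\eta_j}$ has norm at most $nK$. Set
$$\Lambda=K^2n,\qquad Y_m=Z_m/(4\Lambda^2).$$
Then $\|Y_m\|\leq CK^{-2}$, so the norm condition of Lemma \ref{sep} holds for large $K_0$. Write
$$W_n=\sum_{\ga,l}\frac{(\Lambda r)^{\ga+2l}}{l!\,(\ga+l)!}\,b_{\ga,l}(\eta)\sin\ga\vt,\qquad b_{\ga,l}\in\mathcal P,$$
with $b_{\ga,l}=0$ for $\ga+2l>n$. The operator $\Delta_2$ replaces $b_{\ga,l}$ by $4\Lambda^2b_{\ga,l+1}$, so (\ref{rec}) holds. The function (\ref{G}) is the Laplace transform
\begin{equation}\label{lap}
G(\xi)=\int_{\arg r=-\Im\xi}\exp(-\Lambda e^\xi r)\,g_n(r)\,\frac{dr}r,
\end{equation}
taken along the ray from $0$ to $\infty$. Since $x!\geq n^xe^{-n}$ for $x\geq0$, we also have
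\begin{equation}\label{fac}
\frac{n^{\ga+2l}}{l!\,(\ga+l)!}\leq e^{2n}.
\end{equation}

\emph{Step 2: the integral away from the edge.} Let $K^{-2}\leq|r|\leq K^{-1}$ and $|\arg r|\leq\Theta$. Cauchy's inequalities in $\eta$ give $\|g(r)\|\leq C\ep_K(W)$. The assumption $[W]_1\leq1$ gives $\|g(r)-g_n(r)\|\leq(2/K)^n$. Hence
\begin{equation}\label{ann}
\|g_n(r)\|\leq C^n\delta,\qquad K^{-2}\leq|r|\leq K^{-1},\ |\arg r|\leq\Theta.
\end{equation}
For $|r|\geq K^{-1}$ we have $\|g_n(r)\|\leq n(K|r|)^n$. So for $\xi\in\mathcal R$ and $K_0$ large, the part of (\ref{lap}) over $|r|\geq K^{-2}$ has norm at most
\begin{equation}\label{out}
C^n\delta\int_1^\infty e^{-nx/e}\,\frac{dx}x+\int_1^\infty nx^{n-1}e^{-Knx/e}\,dx\leq C^n\delta.
\end{equation}

\emph{Step 3: the integral near the edge.} The quantity $\ep_K(W)$ gives no direct information for $|r|<K^{-2}$. We first avoid this region by going once around the origin.

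The values $G(\xi-2\pi i)$ and $G(\xi)$ are integrals of the same function along two rays whose arguments differ by $2\pi$. By Cauchy's theorem, the difference of their parts over $|r|\leq K^{-2}$ is an integral over an arc of $|r|=K^{-2}$. For $\xi\in\mathcal R$, estimate (\ref{ann}) applies on this arc, and the exponential there is at most $e^{en}$. With (\ref{out}), we get
$$\|G(\xi-2\pi i)-G(\xi)\|\leq C^n\delta,\qquad\xi\in\mathcal R.$$
This difference is the function (\ref{G}) formed from the vectors $(e^{2\pi i\ga}-1)b_{\ga,l}$, which also satisfy (\ref{rec}). By Lemma \ref{sep},
\begin{equation}\label{mon}
|e^{2\pi i\ga}-1|\,\|b_{\ga,l}\|\leq C^n\delta.
\end{equation}

Let $\ga^*$ be an integer nearest to $\ga$. Since $\ga>1/2$, we have $\ga^*\geq1$. For $0<|x|\leq1$ and $|\arg x|\leq\Theta$,
$$|x^\ga-x^{\ga^*}|\leq|\ga-\ga^*|\,|\log x|\,|x|^{1/2}\leq C|e^{2\pi i\ga}-1|\,|x|^{1/4}.$$
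Let $p(x)$ be the $\mathcal P$-valued polynomial obtained from $g_n(K^{-2}x)$ by replacing each $x^{\ga+2l}$ with $x^{\ga^*+2l}$. There are $O(n^2)$ pairs $(\ga,l)$. So (\ref{fac}) and (\ref{mon}) give, for the same $x$,
$$\|g_n(K^{-2}x)-p(x)\|\leq C^n\delta\,|x|^{1/4}.$$
By (\ref{ann}), it follows that $\|p\|\leq C^n\delta$ on the unit circle. Since $p(0)=0$, the Schwarz lemma yields $\|p(x)\|\leq C^n\delta|x|$ in the unit disc. Therefore
$$\|g_n(K^{-2}x)\|\leq C^n\delta\,|x|^{1/4},\qquad0<|x|\leq1,\ |\arg x|\leq\Theta.$$
This bounds the remaining part of (\ref{lap}), and we conclude that $\sup_{\mathcal R}\|G\|\leq C^n\delta$.

\emph{Step 4: conclusion.} A second application of Lemma \ref{sep} gives $\|b_{\ga,l}\|\leq C^n\delta$. By (\ref{fac}), every term of $W$ of degree at most $n$ satisfies
$$|a_{\ga,l,\beta}|\leq C^nK^{2(\ga+2l)+|\beta|}\,\delta.$$
We use this for the terms of degree at most $n/4$, whose number is polynomial in $n$. All other terms together contribute at most $2^{-n/4}$ to $[W]_{1/2}$. Thus
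$$[W]_{1/2}\leq C^nK^{n/2}\big(\ep_K(W)+K^{-n}\big)+2^{-n/4}.$$
It remains to require $K_0\geq4C^2$. $\Box$

\section{Conclusions}

For the beam, null controllability with $\rho>2$ depends on the arithmetic of $\rho$. The same is true for a right prism controlled from its bases. We have shown that this dependence disappears when the controlled face has an edge whose angle is not a multiple of $\pi/2$, or when the control acts on both faces of an edge. One Dirichlet control then suffices for all $\rho>0$ and all $T>0$, in every dimension $d\geq2$.

Three questions are left open. We do not know whether the factor $\log^2(2+1/T)$ is needed at the finitely many angles where it appears. Our theorems do not decide whether a face of a convex polytope is universal when it is perpendicular to all its neighbors but is not the base of a right prism. Finally, the proof uses the exact homogeneity of the wedge, so it does not cover edges between curved faces.

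\end{document}
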